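\documentclass[11pt]{amsart}
\usepackage{fullpage}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{amsmath, amsthm, amssymb, mathtools}
\usepackage{hyperref}

\def\R{\mathbf{R}}
\def\E{\mathbf{E}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title[]{Acceleration under the Generalized Strong-Growth Condition: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This paper gives a short proof of the theorem of Valls, Wang, Jiang, and Tassiulas that Nesterov's accelerated method keeps its rate when the variance of the stochastic gradients is controlled by the difference of consecutive exact gradients. The proof is the classical estimate-sequence argument with one test point shifted. It covers every case that the original proof establishes, under a weaker variance condition. The original statement is broader than its proof in four respects, and we show by counterexamples that it is false in each of them.
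\end{abstract}

\maketitle

\section{Introduction}

Accelerated first-order methods minimize a smooth convex function with error $O(1/k^2)$ after $k$ gradient evaluations, and they converge linearly if the function is also strongly convex \cite{Nes83,Nes04}. In large problems, exact gradients are usually replaced by cheaper random estimates. The estimation errors can accumulate \cite{CDO18}, so one needs to know how much variance an accelerated method can absorb.

For unconstrained problems, one answer is the \emph{strong-growth} condition \cite{SR13,VBS19}, which compares the variance with the squared norm of the gradient. Valls, Wang, Jiang, and Tassiulas \cite[Theorem 1]{VWJT22} gave an answer that allows constraints. For an accelerated dual-averaging method with cumulative weights $A_k$ and a robustness parameter $\lambda$, their condition is
\begin{equation}
\E\big[\|\widetilde\nabla f(x_k)-\nabla f(x_k)\|^2\big]\le \frac{1}{4\lambda}\cdot\frac{A_{k-1}}{A_k}\,\|\nabla f(x_k)-\nabla f(x_{k-1})\|^2 .
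\label{eq:old}
\end{equation}
Their proof, the only one we know, runs a recursion on convex conjugates. It extracts two families of negative terms, both involving gradients at points that are never queried, and merges terms from adjacent iterations to reach the right-hand side of Eq.~\eqref{eq:old}.

This paper obtains the gradient difference directly. The classical analysis compares a lower and an upper model of $f$ at the last approximate solution. We compare them at that point shifted by a multiple of $\nabla f(x_k)-\nabla f(x_{k-1})$. The shift produces the term that pays for the noise, and the rest of the classical analysis stays as it is.

Sec.~\ref{sec:main} states the theorem and compares it with the original. Sec.~\ref{sec:approach} describes the argument, and Sec.~\ref{sec:scope} explains why the original statement has to be corrected. The proofs are in the supplementary material. The proof of the theorem (Sec.~\ref{sec:proofs}) does not depend on the counterexamples (Sec.~\ref{sec:counter}).

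\section{Main Results}
\label{sec:main}

Algorithm~\ref{al} is the method of \cite{VWJT22}, written with the abbreviation $B_k=\mu A_k+\sigma$. Its last step uses the set\footnote{In \cite[Eq.~(8)]{VWJT22}, a factor $A_k$ appears on the left side only. We read this as a misprint, since that paper uses $\hat y_k\in Y_k$.}
\[
Y_k\coloneqq\Big\{u\in C:\ \langle\widetilde\nabla f(x_k),u-\hat y_k\rangle+\tfrac L2\|u-x_k\|^2\le\tfrac L2\|\hat y_k-x_k\|^2\Big\}.
\]
The norm is Euclidean, and \emph{unbiased} means unbiased given the past. As the algorithm presupposes, the subproblems defining $v_k$ are taken to be solvable for every $s_k$. This holds, for example, if $C$ is closed and $\phi$ is lower semicontinuous.

\begin{algorithm}[t]
\caption{(Valls, Wang, Jiang, and Tassiulas)}
\label{al}
\begin{algorithmic}[1]
\STATE \textbf{Set:} $\lambda\in(0,1]$; $A_0=0$; $B_0=\sigma$; $s_0=0$; $v_0=\arg\min_{u\in C}\phi(u)$; $x_0=\hat y_0=y_0\in C$
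\FOR{$k=1,2,\dots$}
\STATE Find $\alpha_k>0$ with $L\alpha_k^2=\lambda A_kB_k$, where $A_k=A_{k-1}+\alpha_k$ and $B_k=\mu A_k+\sigma$
\STATE $x_k\leftarrow (B_kA_{k-1}\,y_{k-1}+B_{k-1}\alpha_k\,v_{k-1})/(B_kA_{k-1}+B_{k-1}\alpha_k)$
\STATE $s_k\leftarrow s_{k-1}-\alpha_k\widetilde\nabla f(x_k)$
\STATE $v_k\leftarrow\arg\max_{u\in C}\{\langle s_k,u\rangle-\phi(u)-\frac\mu2\sum_{i=1}^k\alpha_i\|u-x_i\|^2\}$
\STATE $\hat y_k\leftarrow(A_{k-1}y_{k-1}+\alpha_kv_k)/A_k$, and select $y_k\in Y_k$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{th:main}
Let $C\subseteq\R^n$ be convex. Let $f$ be convex and $L$-smooth on $\R^n$ and $\mu$-strongly convex on $C$, with $0\le\mu<L$. Let $\phi:C\to\R$ be non-negative and $\sigma$-strongly convex, and let $y^\star\in\arg\min_{u\in C}f(u)$. Run Algorithm~\ref{al} with $\lambda\in(0,1]$, and suppose that one of the following holds.
\begin{itemize}
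\item[(i)] For all $k\ge1$, we have $y_k=\hat y_k$, the estimate $\widetilde\nabla f(x_k)$ is unbiased, and
\begin{equation}
\E\big[\|\widetilde\nabla f(x_k)-\nabla f(x_k)\|^2\big]\le \frac{1-\lambda}{2\lambda}\cdot\frac{A_{k-1}}{A_k}\,\E\big[\|\nabla f(x_k)-\nabla f(x_{k-1})\|^2\big].
\label{eq:new}
\end{equation}
When $\lambda\le1/2$, this inequality follows from Eq.~\eqref{eq:old}.
\item[(ii)] The gradients are exact, and the points $y_k\in Y_k$ are arbitrary.
\end{itemize}
Then, for all $k\ge1$,
\begin{equation}
\E[f(y_k)]-f(y^\star)\le\frac{\phi(y^\star)}{A_k},
\label{eq:rate}
\end{equation}
and
\begin{equation}
A_k\ge\frac{\lambda\sigma}{2L}\prod_{i=1}^k\left(1+\max\left\{\frac2i,\sqrt{\frac{\lambda\mu}{L}}\right\}\right)-\frac{\lambda\sigma}{2L}.
\label{eq:growth}
\end{equation}
\end{theorem}

\textbf{Relation to the original statement.} As printed, \cite[Theorem 1]{VWJT22} is false. It claims Eq.~\eqref{eq:rate} under Eq.~\eqref{eq:old} without mentioning four restrictions that its proof makes:
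\begin{itemize}
\item[(a)] the bound holds in expectation (Lemma 2 there);
\item[(b)] $y_k=\hat y_k$ when the gradients are noisy (also Lemma 2);
\item[(c)] $f$ satisfies the co-coercivity inequality in Eq.~\eqref{eq:coco} below, which follows from convexity and smoothness on $\R^n$ but not on $C$ alone (proof of Lemma 1);
\item[(d)] $\lambda\le1/2$ when the gradients are noisy (proof of Lemma 3).
\end{itemize}
Theorem~\ref{th:main} contains the original statement with these restrictions, with the same constants. Proposition~\ref{pr:limits} shows that none of the four can be dropped.

\textbf{Variance condition.} Eq.~\eqref{eq:new} allows $2(1-\lambda)$ times the variance of Eq.~\eqref{eq:old}. It is therefore a weaker requirement for $\lambda<1/2$. For $\lambda>1/2$, its constant is the largest for which Eq.~\eqref{eq:rate} is true (Proposition~\ref{pr:limits}(d)).

\textbf{Technical novelty.} The new step is Lemma~\ref{le:shift}, together with the decision to carry the value of an upper model of $f$ through the induction in place of $f(y_k)$. Its three-line proof replaces the co-coercivity bound on $\nabla f(x_k)-\nabla f(y_{k-1})$, the Lipschitz bound on $\nabla f(x_k)-\nabla f(y_k)$, and the re-indexing and merging of the two sums in \cite{VWJT22}. The gradients $\nabla f(y_k)$ never appear.

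The other steps are known techniques, which we prove in full and without conjugates. The estimate functions are Nesterov's \cite{Nes04,Nes05}, in the form used in \cite{GN16,CDO18}. The noise bound is the argument of Cohen, Diakonikolas, and Orecchia \cite[Lemma 3.7]{CDO18}, which \cite{VWJT22} also uses. Sec.~\ref{sec:related} describes the precedents for Lemma~\ref{le:shift}.

\section{Technical Approach}
\label{sec:approach}

\subsection{Preliminaries}
Write $f^\star\coloneqq f(y^\star)$ and
\[
\ell_k(u)\coloneqq f(x_k)+\langle\nabla f(x_k),u-x_k\rangle,\qquad \Delta_k\coloneqq\nabla f(x_k)-\nabla f(x_{k-1}).
\]
Convexity and smoothness say that
\begin{equation}
\ell_k(u)\le f(u)\le\ell_k(u)+\tfrac L2\|u-x_k\|^2\qquad(u\in\R^n),
\label{eq:sandwich}
\end{equation}
and strong convexity says that $\ell_k(u)+\frac\mu2\|u-x_k\|^2\le f(u)$ on $C$. We also use that a $B$-strongly convex function $h$ with minimizer $v$ over $C$ satisfies\footnote{In $h(v)\le h(v+t(u-v))\le(1-t)h(v)+th(u)-\frac B2t(1-t)\|u-v\|^2$, subtract $h(v)$, divide by $t$, and let $t\downarrow0$.}
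\begin{equation}
h(u)\ge h(v)+\tfrac B2\|u-v\|^2\qquad(u\in C).
\label{eq:qg}
\end{equation}

\subsection{Setup and approach overview}
\underline{\textbf{Oracle.}} The noise is $\xi_k\coloneqq\widetilde\nabla f(x_k)-\nabla f(x_k)$. It may be arbitrary until Sec.~\ref{sec:noise}.

\underline{\textbf{Sequences.}} We follow an estimate function and an upper bound on $f(\hat y_k)$:
\begin{align*}
\Psi_k(u)&\coloneqq\phi(u)+\sum_{i=1}^k\alpha_i\Big(\ell_i(u)+\frac\mu2\|u-x_i\|^2+\langle\xi_i,u-y^\star\rangle\Big),\\
U_k&\coloneqq\ell_k(\hat y_k)+\frac{L}{2\lambda}\|\hat y_k-x_k\|^2\ \ge\ f(\hat y_k).
\end{align*}
The function $\Psi_k$ is $B_k$-strongly convex. Up to a constant, it is the negative of the objective in Step~6, so $v_k$ minimizes it over $C$. Its noise terms vanish at $y^\star$. Hence
\begin{equation}
\Psi_0(v_0)\ge0,\qquad\Psi_k(v_k)\le\Psi_k(y^\star)\le\phi(y^\star)+A_kf^\star .
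\label{eq:ends}
\end{equation}

\underline{\textbf{Strategy.}} We show that $\Psi_k(v_k)-A_kU_k$ does not decrease in expectation. By Eq.~\eqref{eq:ends}, this gives the convergence bound.

\subsection{Shifting the test point, and convergence}
Evaluating Eq.~\eqref{eq:sandwich} at $\hat y_{k-1}$ gives $\ell_k(\hat y_{k-1})\le U_{k-1}$. Evaluating it at $\hat y_{k-1}+\frac{1-\lambda}{L}\Delta_k$ gives more.

\begin{lemma}
\label{le:shift}
For all $k\ge1$, we have $\ell_k(\hat y_{k-1})\le U_{k-1}-\frac{1-\lambda}{2L}\|\Delta_k\|^2$.
\end{lemma}

The next lemma is the usual estimate-sequence step.

\begin{lemma}
\label{le:step}
For all $k\ge1$,
\[
\Psi_k(v_k)-\Psi_{k-1}(v_{k-1})\ge A_kU_k-A_{k-1}\ell_k(y_{k-1})-\alpha_k\langle\xi_k,y^\star-v_k\rangle .
\]
\end{lemma}

Suppose $y_k=\hat y_k$ for all $k$. Insert Lemma~\ref{le:shift} into Lemma~\ref{le:step} and sum. The terms $A_iU_i$ telescope, so Eq.~\eqref{eq:ends} and $U_k\ge f(y_k)$ give
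\begin{equation}
A_k(f(y_k)-f^\star)\le\phi(y^\star)+N_k-\frac{1-\lambda}{2L}\sum_{i=1}^kA_{i-1}\|\Delta_i\|^2,
\qquad N_k\coloneqq\sum_{i=1}^k\alpha_i\langle\xi_i,y^\star-v_i\rangle .
\label{eq:path}
\end{equation}

\subsection{Bounding the noise term}
\label{sec:noise}

\begin{lemma}
\label{le:noise}
In case (i) of Theorem~\ref{th:main}, the iterates, gradients, and noise vectors are square integrable, and $\E[N_k]\le\frac\lambda L\sum_{i=1}^kA_i\E[\|\xi_i\|^2]$.
\end{lemma}

Eq.~\eqref{eq:new} says, term by term, that this bound is at most the expectation of the quantity subtracted in Eq.~\eqref{eq:path}.

\section{Scope of the Theorem}
\label{sec:scope}

\subsection{Objectives defined only on $C$}
The only use of $f$ outside $C$ is in Lemma~\ref{le:shift}, through the inequality $\ell_k(z)\le\ell_{k-1}(z)+\frac L2\|z-x_{k-1}\|^2$. The minimum over $z$ of the right side minus the left side is $f(x_{k-1})-\ell_k(x_{k-1})-\frac1{2L}\|\Delta_k\|^2$. So Theorem~\ref{th:main} also holds for an $L$-smooth and $\mu$-strongly convex $f:C\to\R$ that satisfies
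\begin{equation}
f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle+\tfrac1{2L}\|\nabla f(y)-\nabla f(x)\|^2\qquad(x,y\in C).
\label{eq:coco}
\end{equation}
This is the inequality on which the original proof relies.

\subsection{The four restrictions are necessary}
We now read the expectation in Eq.~\eqref{eq:old} as conditional on the past, so the examples satisfy that condition along every trajectory.

\begin{proposition}
\label{pr:limits}
Consider case (i) of Theorem~\ref{th:main} with Eq.~\eqref{eq:old} in place of Eq.~\eqref{eq:new}. For every $\lambda\in(0,1/2]$, Eq.~\eqref{eq:rate} can fail if
\begin{itemize}
\item[(a)] the expectation is removed from it; or
\item[(b)] $y_k$ may be any point of $Y_k$; or
\item[(c)] $f$ is convex and $L$-smooth only on $C$, even when $C$ has non-empty interior.
\end{itemize}
Moreover,
\begin{itemize}
\item[(d)] Eq.~\eqref{eq:rate} can fail for every $\lambda\in(1/2,1]$. This remains so if $\frac1{4\lambda}$ in Eq.~\eqref{eq:old} is replaced by any $\rho>\frac{1-\lambda}{2\lambda}$.
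\end{itemize}
\end{proposition}

For $\lambda=1$, two iterations already refute the printed statement. Take $C=\R$, $f(u)=u^2/2$, $\phi(u)=(u-1)^2/2$, $L=\sigma=1$, and $\mu=9/10$. Then $A_1=10$, $x_1=1$, and $v_1=y_1=x_2=0$. Eq.~\eqref{eq:old} allows $\xi_2=\pm\sqrt{A_1/(4A_2)}$ with equal probabilities. This gives $y_2=\hat y_2=-\xi_2$, and so
\[
A_2(f(y_2)-f^\star)=\tfrac54>\tfrac12=\phi(y^\star).
\]

\clearpage
\appendix
\section*{Supplementary Material}

\section{Background and related work}
\label{sec:related}

\textbf{Background.} Lemma~\ref{le:shift} has two precedents. First, moving a test point along a gradient difference is the textbook way to prove Eq.~\eqref{eq:coco} \cite[Theorem 2.1.5]{Nes04}. The lemma can also be deduced from that inequality at $x_{k-1},x_k$ and Young's inequality. Second, potentials that link consecutive query points are familiar from the optimized gradient method and its relatives \cite{KF16,TB19,dST21}, including recent composite versions \cite{UBDT26}. Indeed, with exact gradients, $C=\R^n$, and $\phi=\frac\sigma2\|\cdot\|^2$, our $U_k$ equals $f(x_k)-\frac{\lambda}{2L}\|\nabla f(x_k)\|^2$, the kind of quantity those potentials contain. Our contribution is to use these ideas to absorb the noise of Algorithm~\ref{al}.

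\textbf{Related work.} The algorithm, the form of the variance condition, and the two bounds in Theorem~\ref{th:main} are due to \cite{VWJT22}. Earlier, Driggs, Ehrhardt, and Sch\"onlieb \cite{DES20} controlled the error of finite-sum oracles by differences of consecutive component gradients. Their one-step bound, like that of \cite{VWJT22}, keeps two separate negative terms. The analyses in \cite{VBS19,CNK24,GSW23} treat noise that scales with the gradient itself.

The example for Proposition~\ref{pr:limits}(c) exploits the failure of Eq.~\eqref{eq:coco} on convex subsets of $\R^n$, which was observed by Drori \cite{Dro18}. The example for (d) builds a smooth function from prescribed points and gradients, in the manner of \cite{THG17}.

\section{Proofs of the Main Results}
\label{sec:proofs}

\subsection{Proof of Lemma~\ref{le:shift}}
Let $z=\hat y_{k-1}+\frac{1-\lambda}{L}\Delta_k$. The affine function $\ell_k-\ell_{k-1}$ has gradient $\Delta_k$. By Eq.~\eqref{eq:sandwich} and the convexity of $\|\cdot\|^2$,
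\begin{align*}
\ell_k(\hat y_{k-1})-\ell_{k-1}(\hat y_{k-1})+\frac{1-\lambda}{L}\|\Delta_k\|^2
&=\ell_k(z)-\ell_{k-1}(z)\le f(z)-\ell_{k-1}(z)\\
&\le\frac L2\Big\|\lambda\,\frac{\hat y_{k-1}-x_{k-1}}{\lambda}+(1-\lambda)\frac{\Delta_k}{L}\Big\|^2\\
&\le\frac{L}{2\lambda}\|\hat y_{k-1}-x_{k-1}\|^2+\frac{1-\lambda}{2L}\|\Delta_k\|^2 .
\end{align*}
Rearranging gives the claim. \qed

\subsection{Proof of Lemma~\ref{le:step}}
Step~4 says that $B_kA_{k-1}(y_{k-1}-x_k)=B_{k-1}\alpha_k(x_k-v_{k-1})$. With Step~7 and $B_k=B_{k-1}+\mu\alpha_k$, this gives
\[
\frac{A_k}{\alpha_k}(\hat y_k-x_k)=\frac{B_{k-1}}{B_k}(v_k-v_{k-1})+\frac{\mu\alpha_k}{B_k}(v_k-x_k).
\]
Apply Eq.~\eqref{eq:qg} to $\Psi_{k-1}$, and then the convexity of $\|\cdot\|^2$ to this convex combination:
\begin{align*}
\Psi_k(v_k)-\Psi_{k-1}(v_{k-1})+\alpha_k\langle\xi_k,y^\star-v_k\rangle
&\ge\alpha_k\ell_k(v_k)+\frac{B_{k-1}}2\|v_k-v_{k-1}\|^2+\frac{\mu\alpha_k}2\|v_k-x_k\|^2\\
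&\ge\alpha_k\ell_k(v_k)+\frac{B_kA_k^2}{2\alpha_k^2}\|\hat y_k-x_k\|^2\\
&=A_kU_k-A_{k-1}\ell_k(y_{k-1}).
\end{align*}
The equality uses $\alpha_k\ell_k(v_k)=A_k\ell_k(\hat y_k)-A_{k-1}\ell_k(y_{k-1})$ and $A_kB_k/\alpha_k^2=L/\lambda$. \qed

\subsection{Proof of Lemma~\ref{le:noise}}
Let $T_k(r)$ minimize $\phi(u)+\frac{\mu A_k}{2}\|u\|^2-\langle r,u\rangle$ over $C$. Then $v_k=T_k(r_k)$, where $r_k=s_k+\mu\sum_{i\le k}\alpha_ix_i$. Adding two instances of Eq.~\eqref{eq:qg} gives
\[
B_k\|T_k(r)-T_k(r')\|^2\le\langle r-r',T_k(r)-T_k(r')\rangle,
\]
so $T_k$ is $1/B_k$-Lipschitz. Since $\nabla f$ is also Lipschitz, square integrability follows from Eq.~\eqref{eq:new} by induction on $k$.

The point $\bar v_k=T_k(r_k+\alpha_k\xi_k)$ is determined before $\xi_k$ is drawn, so $\E[\langle\xi_k,y^\star-\bar v_k\rangle]=0$. Therefore
\[
\alpha_k\E[\langle\xi_k,y^\star-v_k\rangle]=\alpha_k\E[\langle\xi_k,\bar v_k-v_k\rangle]\le\frac{\alpha_k^2}{B_k}\E[\|\xi_k\|^2]=\frac{\lambda A_k}{L}\E[\|\xi_k\|^2].
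\]
Summing gives the claim. \qed

\subsection{Proof of Theorem~\ref{th:main}}
In case (i), take expectations in Eq.~\eqref{eq:path} and apply Lemma~\ref{le:noise} and Eq.~\eqref{eq:new}. This gives Eq.~\eqref{eq:rate}.

In case (ii), Eq.~\eqref{eq:sandwich} and $y_k\in Y_k$ give $\ell_{k+1}(y_k)\le f(y_k)\le\ell_k(y_k)+\frac L2\|y_k-x_k\|^2\le U_k$. So Lemma~\ref{le:step} telescopes to $A_kf(y_k)\le\Psi_k(v_k)$, and Eq.~\eqref{eq:ends} gives Eq.~\eqref{eq:rate}.

For Eq.~\eqref{eq:growth}, put $c=\lambda\sigma/L$ and $q=\sqrt{\lambda\mu/L}<1$. Step~3 reads $\alpha_k^2=q^2A_k^2+cA_k$, which has a unique positive solution $\alpha_k$. It gives $\alpha_1\ge c$ and, for $k\ge2$,
\[
c\,\alpha_k\le\alpha_k^2-\alpha_{k-1}^2\le2\alpha_k(\alpha_k-\alpha_{k-1}).
\]
Hence $\alpha_k\ge c(k+1)/2$, and
\[
A_k+\frac c2\ge\frac c2\cdot\frac{(k+1)(k+2)}2=\frac c2\prod_{i=1}^k\Big(1+\frac2i\Big).
\]
This is Eq.~\eqref{eq:growth} as long as $2/k\ge q$. For larger $k$, Eq.~\eqref{eq:growth} follows by induction, because $\alpha_k\ge qA_k\ge q(A_{k-1}+\frac c2)$ gives $A_k+\frac c2\ge(1+q)(A_{k-1}+\frac c2)$. \qed

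\section{Proofs of Section \ref{sec:scope}}
\label{sec:counter}

Throughout this section, $\mu=0$, $\sigma=1$, and $\epsilon_0,\epsilon_1,\dots$ are independent uniform signs. Since $\alpha_k^2=cA_k$ and $\alpha_k\to\infty$, we have $\alpha_{k-1}^2/\alpha_k^2=A_{k-1}/A_k=1-c/\alpha_k\to1$.

\subsection{Proof of Proposition~\ref{pr:limits}(a) and (b)}
Take $C=\R$, $L=1$, $f(u)=u^2/2$, and $\phi(u)=(u-1)^2/2$. Then $x_1=1$, $\xi_1=0$, and $v_1=1-\lambda$.

(a) With $y_k=\hat y_k$, we have $x_2=1-\lambda\ne x_1$. So $\xi_2$ may be a non-degenerate Gaussian, and then $y_2=x_2-\lambda(x_2+\xi_2)$ is unbounded.

(b) Take $\xi_k=\epsilon_k\sqrt{A_{k-1}/(4\lambda A_k)}\,(x_k-x_{k-1})$ and $y_k=x_k-\widetilde\nabla f(x_k)=-\xi_k$. This point minimizes the left side of the inequality defining $Y_k$, so it lies in $Y_k$. With $\tau_k=\alpha_k/A_k=\lambda/\alpha_k$,
\[
x_{k+1}=-(1-\tau_{k+1})\xi_k+\tau_{k+1}v_k,\qquad v_k=v_{k-1}-\alpha_k(x_k+\xi_k).
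\]
Thus $x_{k+1}$ is a fixed affine function of $\xi_1,\dots,\xi_k$, which are centered and uncorrelated. The coefficient of $\xi_k$ is $-\theta_k$, where $0<\theta_k=1-\tau_{k+1}+\tau_{k+1}\alpha_k\to1+\lambda$. The coefficient of $\xi_{k-1}$ is $\tau_{k+1}(\alpha_k\theta_{k-1}-\alpha_{k-1})\to\lambda^2$. In $x_{k+1}-x_k$, these two coefficients therefore tend to $-(1+\lambda)$ and $1+\lambda+\lambda^2$.

Let $V_k=\E[\xi_k^2]$. Since $x_2=\tau_2(1-\lambda)\ne x_1$ and $\theta_k>0$, we have $V_k>0$ for all $k\ge2$. Since $(1+\lambda)^2\ge4\lambda$, we have $V_{k+1}\ge\frac34(V_k+V_{k-1})$ for large $k$. Hence $\E[f(y_k)]=V_k/2\to\infty$. \qed

\subsection{Prescribing the iterates}
For (c) and (d), we choose the iterates first and then find a prox-function that generates them. Take $L=\lambda$ and $y_k=\hat y_k$. Then $A_k=\alpha_k^2$ and
\begin{equation}
A_ky_k=\sum_{i=1}^k\alpha_iv_i,\qquad x_k=y_k-\frac{v_k-v_{k-1}}{\alpha_k}.
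\label{eq:xy}
\end{equation}

\begin{lemma}
\label{le:steer}
Let $D\subset\R^d$ be compact and convex with $0\in D$. Let $F$ be differentiable, with $F\ge F(0)=0$ on $D$. Let $v_0=0$, let $v_1,\dots,v_N\in D$ and $\xi_1,\dots,\xi_N$ be random vectors, and define $x_k,y_k$ by Eq.~\eqref{eq:xy}. Suppose that the affine functions
\[
H_k(u)\coloneqq\big\langle\alpha_k(\nabla F(x_k)+\xi_k)+v_k-v_{k-1},\ v_k-u\big\rangle
\]
are not random, and that for every outcome
\[
\mathcal E\coloneqq F(y_N)-\frac1{A_N}\sum_{k=1}^NH_k(0)>\frac{N+1}{A_N}.
\]
Put $C=D\times[0,N+1]$, $f(u,t)=F(u)-\Gamma t$, and $y^\star=(0,N+1)$. For large $\Gamma$, there is a non-negative, differentiable, $1$-strongly convex $\phi$ with the following property. Run with noise $(\xi_k,0)$, Algorithm~\ref{al} produces $v_k,x_k,y_k$ in its first $d$ coordinates and violates Eq.~\eqref{eq:rate} at $k=N$.
\end{lemma}

\begin{proof}
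Let $\bar H_k(u,t)=H_k(u)+(\Gamma\alpha_k-1)(t-k)$, so that $\bar H_k(v_k,k)=0$. Take $\Gamma$ so large that, for $u\in D$, we have $\bar H_k(u,t)\ge0$ if $t\ge k+1$ and $\bar H_k(u,t)\le-1$ if $t\le k-1$. Let $\psi(s)$ equal $0$ for $s\le-1$, $(s+1)^2/2$ on $[-1,0]$, and $s+\frac12$ for $s\ge0$. Define
\[
\phi=\tfrac12\|\cdot\|^2+\sum_{k=1}^N\psi\circ\bar H_k .
\]
For $0\le k\le N$,
\[
\nabla\phi(v_k,k)=(v_k,k)+\sum_{i=1}^k\nabla\bar H_i=-\sum_{i=1}^k\alpha_i\big(\nabla F(x_i)+\xi_i,\,-\Gamma\big).
\]
By induction, the right side is $s_k$ and the algorithm selects $(v_k,k)$.

Put $W=\Gamma\sum_{k=1}^N\alpha_k(N+1-k)$. The optimality gap at step $N$, multiplied by $A_N$, is $A_NF(y_N)+W$. This exceeds $\phi(y^\star)=\sum_kH_k(0)+W+N+\frac12$.
\end{proof}

We apply the lemma after a long idle phase. Fix vectors $p_0=0,p_1,\dots,p_m$, and put $d_j=p_j-p_{j-1}$ and $N=K+m$. Set $v_k=\xi_k=0$ for $k\le K$, and $v_{K+j}=\alpha_{K+j+1}p_j$. As $K\to\infty$, we have $(N+1)/A_N\to0$, and Eq.~\eqref{eq:xy} gives
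\begin{equation}
y_{K+j}\to\bar y_j\coloneqq p_1+\dots+p_j,\qquad x_{K+j}\to\bar x_j\coloneqq\bar y_j-d_j .
\label{eq:lim}
\end{equation}
If also $\nabla F(x_{K+j})+\xi_{K+j}\to\tilde g_j$, then
\begin{equation}
\frac1{A_N}\sum_{k=1}^NH_k(0)\to\sum_{j=1}^m\langle\tilde g_j+d_j,p_j\rangle=\frac12\|p_m\|^2+\sum_{j=1}^m\Big(\langle\tilde g_j,p_j\rangle+\frac12\|d_j\|^2\Big).
\label{eq:limH}
\end{equation}
Both examples have finitely many outcomes, so it suffices to show $\liminf_{K\to\infty}\mathcal E>0$ for each outcome.

\subsection{Proof of Proposition~\ref{pr:limits}(c)}
On a thin strip, the gradient can change by one unit across the direction of motion at almost no cost. This change permits noise in a third coordinate.

\emph{The motion.} Let $R$ be a large integer, $J=R^3$, $m=2J$, and $p_j=\min\{j,m-j\}/R^2$. The numbers $\bar x_1,\dots,\bar x_m$ are non-decreasing, $\bar x_J-\bar x_{J-1}=R$, and $\bar y_m\ge\bar x_J$. Put $a=\bar x_{J-1}$ and $I=(a+1,a+R)$.

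\emph{The objective.} Choose smooth functions $w$ and $F_1$ that vanish to the left of $I$ and satisfy
\[
0\le w'(s)\le\frac{2}{(s-a)\log R}\ \text{ on }I,\qquad\int_I w'=1,\qquad F_1''(s)=\frac{16\,\chi(s)}{\lambda(s-a)^2\log^2R}.
\]
Here $w'$ and the cutoff $0\le\chi\le1$ have compact support in $I$, and $\chi=1$ on the support of $w'$. To the right of the support of $\chi$, we have $F_1(s)=\gamma(s-a)-\zeta$, where $\gamma=\int F_1''\ge0$ and $\zeta=\int(s-a)F_1''(s)\,ds\le16/(\lambda\log R)$. Let $F_3$ be even, with $F_3(0)=0$ and $F_3'(s)=\min\{\lambda s,1/m\}$ for $s\ge0$. Define
\[
F(u)=F_1(u_1)+u_2w(u_1)+\tfrac\lambda4u_2^2+F_3(u_3).
\]
Choose $\varepsilon>0$ with $\varepsilon|w''|\le F_1''/2$. For $|u_2|\le\varepsilon$, the Hessian in $(u_1,u_2)$ has non-negative diagonal and determinant at least $\lambda F_1''/4-(w')^2\ge0$. Its trace is at most $\lambda$ when $R$ is large. So $F$ is convex and $\lambda$-smooth on the slab $|u_2|\le\varepsilon$, where its minimum is $F(0)=0$.

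\emph{The run.} Give $v_{K+j}$ the first two coordinates $(\alpha_{K+j+1}p_j,0)$. For large $K$, the first two coordinates of $\nabla F(x_{K+j})$ are $(0,0)$ if $j<J$ and $(\gamma,1)$ if $j\ge J$. Since $\lambda\le1/2$, Eq.~\eqref{eq:old} allows $\xi_{K+J}=(0,0,-\epsilon_0/2)$ for large $K$. All other noise vectors are zero.

Define the third coordinate of $v_k$ by the recursion $v_k=v_{k-1}-\alpha_k(\nabla F(x_k)+\xi_k)$. Then $H_k$ involves only the first two coordinates, so it is not random and Eq.~\eqref{eq:limH} applies to those coordinates. Let $D$ be a full-dimensional box in the slab that contains all possible $v_k$.

\emph{The violation.} By induction on $0\le i\le J$, the third coordinate of $v_{K+J+i}/\alpha_{K+J+i}$ tends to $\epsilon_0(\frac12-\frac im)$. Indeed, after the noisy step the limiting query points have third coordinate of sign $\epsilon_0$ and size at least $\frac12$, where $F_3'=\epsilon_0/m$. So the third coordinate of $y_N$ tends to $\epsilon_0(J+1)/4$, where $F_3\ge\frac18-\frac1{2\lambda m^2}$.

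The limit in Eq.~\eqref{eq:limH} is $\gamma(\bar y_m-\bar y_{J-1})+1/R$. Since $F_1(\bar y_m)=\gamma(\bar y_m-a)-\zeta$ and $\bar y_{J-1}\ge a$,
\[
\lim_{K\to\infty}\mathcal E\ge\frac18-\frac1{2\lambda m^2}-\frac{16}{\lambda\log R}-\frac1R .
\]
This is positive for large $R$, and Lemma~\ref{le:steer} applies. \qed

\subsection{Proof of Proposition~\ref{pr:limits}(d)}
We make Lemma~\ref{le:shift} almost an equality for many consecutive steps, with noise in a new direction at each step.

\emph{The run.} Let $\kappa=\frac{1-\lambda}{2\lambda}$. Since $\lambda>1/2$, we have $\kappa<\frac1{4\lambda}<\frac12$. Given $\rho>\kappa$, choose $S>2$ and $\delta>0$ with
\[
\rho S>1,\qquad\eta\coloneqq1-\kappa S-\frac{\delta^2}{2\lambda}>0 .
\]
Let $a,b,e_2,\dots,e_m$ be an orthonormal basis, and put $e_0=e_1=0$. Let $\beta_0=0$, $\beta_1=-\sqrt S$, and $\beta_j=\frac12(-1)^j\sqrt{S-2}$ for $j\ge2$. The vectors $q_j=\beta_jb+\epsilon_je_j$ satisfy $\|q_j-q_{j-1}\|^2\ge S$ for $j\ge1$, with equality for $j\ge3$. For $1\le j\le m$, set
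\[
p_j=Pa+q_j,\qquad g_j=(j-1)\delta a+q_{j-1},\qquad\xi_{K+j}=-\frac{\alpha_{K+j+1}}{\alpha_{K+j}}\epsilon_je_j .
\]
We will choose $P$, then $m$, then $K$ large.

\emph{The objective.} We construct a non-random $F$ with $\nabla F(x_{K+j})=g_j$ for every outcome. Let $z_j=x_{K+j}-g_j/\lambda$. Then $z_1=0$, and $z_j\perp e_i$ for $i\ge j$. The outcome affects only the signs of the $e_i$-coordinates of $z_j$. By Eq.~\eqref{eq:lim}, the limits as $K\to\infty$ have three properties:
\begin{itemize}
\item $\langle a,z_{j+1}-z_j\rangle\ge P-\delta/\lambda$;
\item all other coordinates of $z_j$ are bounded in terms of $S$ alone;
\item for $j\ge3$, $\langle e_{j-1},z_j\rangle=(2-1/\lambda)\epsilon_{j-1}$, which has the sign of $\epsilon_{j-1}$ because $\lambda>1/2$.
\end{itemize}
Define convex functions
\[
G_j(z)=c_j+(j-1)\delta\langle a,z\rangle+\beta_{j-1}\langle b,z\rangle+|\langle e_{j-1},z\rangle|,\qquad G=\max_{1\le j\le m}G_j .
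\]
Here $c_1=0$, so $G_1=0$, and $c_{j+1}$ is determined by $G_{j+1}(z_j)=G_j(z_j)$. These constants are not random.

For large $K$, we have $(G_{i+1}-G_i)(z_j)=\delta\langle a,z_j-z_i\rangle+O(1)$, where the error is bounded in terms of $S$ alone. So we can fix $P$, independently of $m$, such that this difference has the sign of $j-i$ for large $K$. Then $G_j$ attains the maximum defining $G$ at $z_j$ and, if $j\ge2$, at $z_{j-1}$. The third property and $z_{j-1}\perp e_{j-1}$ now give
\[
g_j\in\partial G(z_j),\qquad G(z_j)-G(z_{j-1})=\langle g_j,z_j-z_{j-1}\rangle\quad(j\ge2).
\]

Let $F(x)=\min_z\{G(z)+\frac\lambda2\|x-z\|^2\}$. This Moreau envelope is convex and $\lambda$-smooth on the whole space, and its gradient is $\lambda(x-z)$ for the minimizing $z$ \cite{Mor65}. At $x_{K+j}$ the minimizer is $z_j$, because $\lambda(x_{K+j}-z_j)=g_j\in\partial G(z_j)$. Hence $F\ge F(0)=0$, $\nabla F(x_{K+j})=g_j$, and
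\begin{equation}
F(x_{K+j})-F(x_{K+j-1})=\langle g_j,x_{K+j}-x_{K+j-1}\rangle-\tfrac1{2\lambda}\|g_j-g_{j-1}\|^2\qquad(j\ge2).
\label{eq:Fdiff}
\end{equation}

\emph{The violation.} The noise is non-zero only for $2\le j\le m$, and there
\[
\|\xi_{K+j}\|^2\to1<\rho S\le\rho\|g_j-g_{j-1}\|^2 .
\]
So the variance condition holds with constant $\rho$ for large $K$. The $e_i$-components cancel in the first argument of the inner product defining $H_k$, so $H_k$ is not random. Let $D$ be a ball containing all possible $v_k$.

By convexity, $F(y_N)\ge F(x_N)+\langle g_m,y_N-x_N\rangle$. Sum Eq.~\eqref{eq:Fdiff}, using $g_1=0$ and $\bar x_j-\bar x_{j-1}=p_j-d_j+d_{j-1}$, and subtract Eq.~\eqref{eq:limH} with $\tilde g_j=g_j-\epsilon_je_j$. This gives
\[
\liminf_{K\to\infty}\mathcal E\ge-\frac{\|p_m\|^2+\|d_1\|^2}{2}+\sum_{j=2}^m\Big(1+\langle g_j-g_{j-1},d_{j-1}\rangle-\frac{\|g_j-g_{j-1}\|^2}{2\lambda}-\frac{\|d_j\|^2}{2}\Big).
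\]
For $j\ge4$, we have $g_j-g_{j-1}=\delta a+d_{j-1}$, $d_{j-1}\perp a$, and $\|d_{j-1}\|^2=\|d_j\|^2=S$. So each of these summands equals $\eta$. The remaining terms are bounded independently of $m$. The right side is therefore positive for large $m$, and Lemma~\ref{le:steer} applies. \qed

\end{document}
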